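# On the Worst-Case Complexity of a Damped Mehrotra-Type Algorithm for Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An interior-point algorithm for linear optimization is usually expected to keep its iteration bound when it is extended to semidefinite optimization with the Nesterov–Todd (NT) direction. We show that the damped Mehrotra-type algorithm of Salahi, Peng and Terlaky, as extended by Koulaei and Terlaky (2007), does not. It halves the duality gap of a linear problem in $O(n)$ iterations, but its worst case on semidefinite problems of order $n$ is $n^{3/2-o(1)}$ iterations. This disproves the $O(n\log(X^0\bullet S^0/\epsilon))$ bound stated for the extension.

More generally, if the second order term is damped by the $p$-th power of the maximum feasible predictor step, $0\le p\le2$, the worst-case exponent is exactly $2-p/2$. The worst case is taken over real data and over all feasible starting points in the negative infinity neighborhood, for any fixed parameter $\gamma\in(0,\frac12)$. Squaring the damping factor restores the $O(n)$ bound. With the original damping and the HKM direction, $O(n\log n)$ iterations suffice to halve the gap.

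**Keywords:** Semidefinite optimization, Mehrotra-type algorithm, iteration lower bound, NT direction, HKM direction.

## 1 Introduction

Most interior-point codes for linear optimization (LO) and semidefinite optimization (SDO) use a form of Mehrotra's predictor-corrector method [7]. Its second order correction is hard to control, and Cartis [2] showed that a correction of this kind can prevent convergence. Salahi, Peng and Terlaky [11] obtained polynomial variants for LO by adding a safeguard. Their bound is $O(n^2)$ iterations per halving of the duality gap. It improves to $O(n)$ when the second order term is multiplied by the maximum feasible predictor step $\alpha_a$.

Koulaei and Terlaky [4] extended both variants to SDO with the NT direction [9] and stated the same two bounds. The second bound, their Theorem 4.6, rests on their Lemma 4.2. The proof of that lemma uses a lower bound on $\alpha_a$ where an upper bound is needed. Our remarks concern the 2007 text [4] and the predictor step defined there.

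Bounds of order $n$ or better have since been proved for other algorithms. Liu, Liu and Liu [6] obtain $O(n)$ for a second order variant with a modified predictor step, and Yamashita and Yang [13] obtain $O(n)$ for arc-search methods. Li and Terlaky [5] and Pirhaji, Zangiabadi and Mansouri [10] reach $O(\sqrt n)$ with the NT direction in a different neighborhood. These results do not decide whether the algorithm of [4] has the stated complexity.

The classical lower bounds do not decide it either. Todd and Ye [12] show that long-step methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. The exponential bound of Allamigeon, Benchimol, Gaubert and Joswig [1] concerns a reduction by an extremely large factor. What is needed here is a bound that is superlinear in $n$ for a single halving.

We determine the true exponent. If the second order term has weight $\alpha_a^p$, the worst-case number of iterations needed to halve the gap is as follows.

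| Problem and direction | Damping | Iterations | Theorem |
|---|---|---|---|
| LO | $0\le p\le2$ | $O(n^{\max\{1,2-p\}})$ | 3.3 (for $p=0,1$ see [11]) |
| SDO, NT | $0\le p\le 2$ | $O(n^{2-p/2})$ | 3.3 |
| SDO, NT | $0\le p\le 2$ | at least $n^{2-p/2-o(1)}$ | 4.7 |
| SDO, HKM | $p=1$ | $O(n\log n)$ | 5.2 |

The lower bound is the main result. For $0<p<2$ it shows that the same algorithm is polynomially slower on SDO than on LO. For $p=1$ it also shows that NT is polynomially worse than HKM in the worst case, although the upper bounds in [8, 10] rank the two directions the other way. The hard instances have real data. Their starting points lie in the neighborhood prescribed in [4], but not on the central path.

Section 2 states the algorithm. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats the modified versions, and Section 6 concludes. The entrywise estimates needed in Section 4 are proved in the Appendix.

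Our notation is the following:

- $\mathcal S^n$: the symmetric matrices of order $n$;
- $A\bullet B=\operatorname{Tr}(A^TB)$ and $A\circ B=\frac12(AB+BA)$;
- $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$: the Euclidean, spectral and Frobenius norms;
- $f\asymp g$: $f=O(g)$ and $g=O(f)$.

## 2 The SDO problem and the algorithm

### 2.1 The SDO problem

Let $C,A_1,\dots,A_m\in\mathcal S^n$, with the $A_i$ linearly independent. We consider the pair

$$\min\{C\bullet X: A_i\bullet X=b_i\ \ \forall i,\ X\succeq0\},\qquad \max\Big\{b^Ty:\sum_i y_iA_i+S=C,\ S\succeq0\Big\}.$$

We omit $y$, which is determined by $S$. Put $\mu_g=X\bullet S/n$ and fix $\gamma\in(0,\frac12)$. The neighborhood $\mathcal N_\infty^-(\gamma)$ consists of the feasible pairs with $X,S\succ0$ and $\lambda_{\min}(XS)\ge\gamma\mu_g$. All constants may depend on $\gamma$.

### 2.2 The search directions and the Mehrotra-type algorithm

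Let $\mathcal L=\{D\in\mathcal S^n:A_i\bullet D=0\ \forall i\}$, and let $H_P(A)$ be the symmetric part of $PAP^{-1}$. The predictor and corrector directions are the pairs in $\mathcal L\times\mathcal L^\perp$ that satisfy

$$H_P(X\Delta S^a+\Delta X^aS)=-H_P(XS),\tag{1}$$

$$H_P(X\Delta S+\Delta XS)=\sigma\mu_gI-H_P(XS)-wH_P(\Delta X^a\Delta S^a).\tag{2}$$

The NT scaling is the unique $P\succ0$ with $P^2XP^2=S$. The HKM scaling is $P=S^{1/2}$. For both scalings the directions exist and are unique [8]. Write $X(\alpha)=X+\alpha\Delta X$ and $S(\alpha)=S+\alpha\Delta S$. Orthogonality gives

$$\mu_g(\alpha)=(1-\alpha+\alpha\sigma)\mu_g.\tag{3}$$

**Algorithm 1** (damping exponent $p\in[0,2]$). Start from $(X^0,S^0)\in\mathcal N_\infty^-(\gamma)$, and repeat the following steps while $X\bullet S\ge\epsilon$.

1. *Predictor.* Solve (1). Let $\alpha_a$ be the largest $\alpha$ with $X+\alpha\Delta X^a\succeq0$ and $S+\alpha\Delta S^a\succeq0$. Put $w=\alpha_a^p$.
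2. *Corrector.* If $\alpha_a\ge0.1$, solve (2) with $\sigma=(1-\alpha_a)^3$. Let $\alpha_c\le1$ be the largest step that stays in $\mathcal N_\infty^-(\gamma)$.
3. *Safeguard.* If $\alpha_a<0.1$ or $\alpha_c<3\gamma/(8n)$, solve (2) with $\sigma=\gamma/(1-\gamma)$ and compute $\alpha_c$ for this direction.
4. Move to $(X(\alpha_c),S(\alpha_c))$.

The gap vanishes at $\alpha=1$ along the predictor, so $\alpha_a\le1$. With NT scaling, $p=1$ gives the algorithm of [4, Section 4]. The choice $p=0$ gives [4, Algorithm 1], apart from the threshold for $\alpha_c$, which plays no role in our lower bound. By LO we mean the case in which all matrices are diagonal.

Sections 3 and 4 use NT scaling. Put

$$V=PXP=P^{-1}SP^{-1},\qquad D_X=P\Delta XP,\qquad D_S=P^{-1}\Delta SP^{-1}.$$

Equation (1) says that $D_X^a=-\frac12V+Q$ and $D_S^a=-\frac12V-Q$ for a symmetric $Q$. Hence $D_X^a\circ D_S^a=\frac14V^2-Q^2$, which is the identity behind [4, Lemma 3.6]; see also [3]. Equation (2) becomes

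$$V\circ(D_X+D_S)=\sigma\mu_gI-2\theta V^2+wQ^2,\qquad \theta=\tfrac12+\tfrac w8.\tag{4}$$

## 3 Complexity analysis: the upper bound

In the next two lemmas the iterate is in $\mathcal N_\infty^-(\gamma)$ and is scaled so that $\mu_g=1$. The first lemma shows where SDO differs from LO.

**Lemma 3.1.** *Let $V\circ Y=Q^2$. Then $\|Y\|_F\le\min\{n/\sqrt\gamma,\ \sqrt n/\alpha_a^2\}$. For LO one also has $\|Y\|_F\le\sqrt n/\alpha_a$.*

*Proof.* Orthogonality gives $\|Q\|_F^2=\frac14\|V\|_F^2=n/4$. In an eigenbasis of $V$ we have $Y_{ij}=2(Q^2)_{ij}/(v_i+v_j)$ with $v_i\ge\sqrt\gamma$. This gives the first bound.

Put $Z=V^{-1/2}QV^{-1/2}$. Feasibility of the predictor step means $(1-\alpha_a/2)V\pm\alpha_aQ\succeq0$, so $\|Z\|\le1/\alpha_a$. Since $v_i+v_j\ge2\sqrt{v_iv_j}$,

$$\|Y\|_F\le\|V^{-1/2}Q^2V^{-1/2}\|_F=\|ZVZ\|_F\le\sqrt n/\alpha_a^2 .$$

For LO the matrices commute, and $Y=ZQ$. □

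**Lemma 3.2.** *A safeguard step satisfies $1/\alpha_c=O(n^{2-p/2})$. For LO it satisfies $1/\alpha_c=O(n^{\max\{1,2-p\}})$.*

*Proof.* A weighted geometric mean of the bounds in Lemma 3.1 gives $w\|Y\|_F=O(n^{1-p/4})$. For LO it gives $w\|Y\|_F=O(n^{\max\{1/2,1-p/2\}})$. By (4) and orthogonality,

$$\|D_X\circ D_S\|\le\tfrac12\|D_X+D_S\|_F^2=\tfrac12\|\sigma V^{-1}-2\theta V+wY\|_F^2=:\Theta,$$

and $\Theta$ is at most of the order claimed for $1/\alpha_c$. Since $(1-\gamma)\sigma=\gamma$, for $\alpha\le\frac45$ we have

$$H_P(X(\alpha)S(\alpha))\succeq\big[(1-\tfrac54\alpha)\gamma+\alpha\sigma-\alpha^2\Theta\big]I=\big[\gamma\mu_g(\alpha)+\tfrac34\alpha\gamma-\alpha^2\Theta\big]I .$$

So for $\alpha\le\min\{\frac45,\frac{3\gamma}{4\Theta}\}$, every eigenvalue of $X(\alpha)S(\alpha)$ has real part at least $\gamma\mu_g(\alpha)$. By continuity both factors remain positive definite, and the pair remains in $\mathcal N_\infty^-(\gamma)$. □

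**Theorem 3.3.** *With NT scaling, Algorithm 1 stops after $O\big(n^{2-p/2}\log\frac{X^0\bullet S^0}{\epsilon}\big)$ iterations. For LO the exponent can be replaced by $\max\{1,2-p\}$.*

*Proof.* An iteration without the safeguard has $\sigma\le0.9^3$ and $\alpha_c\ge3\gamma/(8n)$. The other iterations have $\sigma=\gamma/(1-\gamma)<1$ and are covered by Lemma 3.2. Now apply (3). □

## 4 Complexity analysis: the lower bound

We construct block diagonal iterates first and define the problem afterwards. Throughout this section $\sigma=\gamma/(1-\gamma)$. Given steps $\alpha_k>0$ and weights $w_k\in[0,1]$, put

$$\mu_0=1,\qquad\mu_{k+1}=(1-\alpha_k+\alpha_k\sigma)\mu_k,\qquad t_k=\sum_{i<k}\alpha_i .$$

We call $t_k$ the *time*. A *block* is a sequence of positive definite pairs, together with directions that satisfy (1) and (2) with $\mu_k$ and $w_k$ in place of $\mu_g$ and $w$. Each pair arises from the previous one by the corrector step $\alpha_k$. No orthogonality is required within a block. For an affine function $z$ of the entries, $\Delta z$ and $\Delta z^a$ are its rates of change along the corrector and the predictor. We usually omit $k$.

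The construction has four parts.

- A *source* supplies a signal that is large along predictor directions but almost constant along the iterates.
- A *relay* passes this signal to about $n^{1-p/4}$ small eigenvalues in turn. Each is coupled to a large eigenvalue, which keeps $\alpha_a$ near $n^{-1/4}$.
- *Brakes* force about $n^{1-p/4}$ short steps at each of the small eigenvalues.
- Further blocks make the primal and dual directions exactly orthogonal.

### 4.1 Three kinds of blocks

The first kind is the usual Schur complement representation of a square.

**Lemma 4.1.** *Let $z$ be an affine function of the entries of some blocks, and let $\rho_0\ge0$. Define $\rho_{k+1}=\rho_k(\alpha_k)$, where*

$$\rho(\alpha)=(1-\alpha)\rho+\alpha\big(\gamma\mu+w(\Delta z^a)^2\big)-\alpha^2(\Delta z)^2.\tag{5}$$

*As long as $\rho_k\ge0$, there is a block of order two with the following properties.*

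1. *$X(\alpha)S(\alpha)=(\gamma\mu(\alpha)+\rho(\alpha))I$, where $\mu(\alpha)=(1-\alpha+\alpha\sigma)\mu$.*
2. *A predictor step $\alpha$ is feasible if and only if $(1-\alpha)(\gamma\mu+\rho)\ge\alpha^2(\Delta z^a)^2$.*
3. *Any two of its directions, predictor or corrector, at any iterations, satisfy $\Delta X\bullet\Delta\tilde S=-2\Delta z\,\Delta\tilde z$.*

We call this block the *gauge* of $z$, and $\rho$ its *slack*.

*Proof.* Put $\lambda=\gamma\mu+\rho$ and

$$S=\begin{pmatrix}1&z\\z&\lambda+z^2\end{pmatrix},\qquad \Delta S=\begin{pmatrix}0&\Delta z\\\Delta z&\tau\end{pmatrix},\qquad X=\operatorname{adj}S,\qquad\Delta X=\operatorname{adj}\Delta S .$$

Define the predictor in the same way. Then $XS=\lambda I$, $\ X\Delta S+\Delta XS=(\tau-2z\Delta z)I$ and $\Delta X\Delta S=-(\Delta z)^2I$. So (1) and (2) are scalar equations that determine $\tau^a$ and $\tau$. The assertions follow by substitution. □

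The source is built from blocks of order one. A *unit* is a triple $(G,x^0,s^0)$ for which $\operatorname{diag}(s^0)+\operatorname{diag}(x^0)G$ is nonsingular. Its directions satisfy $\Delta s=G\Delta x$, $\ \Delta s^a=G\Delta x^a$, and the componentwise equations

$$s\Delta x^a+x\Delta s^a=-xs,\qquad s\Delta x+x\Delta s=\sigma\mu-xs-w\Delta x^a\Delta s^a .$$

**Lemma 4.2.** *For every integer $N\ge1$ there are a unit, a vector $\ell$ and a number $\bar t>0$ with the following properties. The entries of $x^0$ and $s^0$ lie in $[1,2]$, and $G+G^T\succeq I$. For all steps and weights with $t_k\le\bar t$, the directions are bounded and*

$$\ell^T\Delta x_k^a=1+O(t_k),\qquad \ell^T\Delta x_k=O\Big(t_k^N+\sum_{i<k}\alpha_i^2\Big).\tag{6}$$

*The constants depend only on $N$ and $\gamma$.*

*Proof.* We first obtain (6) without the restrictions on the unit. For $i=0,\dots,N$ take two coordinates $i$ and $i'$ with

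$$s_i\equiv1,\qquad x_i^0=1+i,\qquad s_{i'}\equiv x_i,\qquad x_{i'}^0=1/(1+i).$$

Then $\Delta x_i^a=-x_i$, $\ \Delta x_{i'}^a=0$ and $\Delta x^a\Delta s^a=0$. So the iterates are Euler iterates for the system $(xs)'=\sigma\mu-xs$, $\ \mu'=-(1-\sigma)\mu$. The solution of this system has

$$x_0(t)=e^{-(1-\sigma)t},\qquad x_{i'}(t)=\frac1{1+ie^{-\sigma t}} .$$

The functions $1/(1+i\zeta)$ span all quotients of polynomials of degree at most $N$ by $\prod_i(1+i\zeta)$. Hence there are numbers $a_i$ with $\sum_ia_ix_{i'}(t)-x_0(t)=O(t^{N+1})$. Let $\bar\ell^Tx=\sum_ia_ix_{i'}-x_0$. Its predictor rate is $x_0=1+O(t_k)$. Euler's method has error $O(\sum\alpha_i^2)$, so (6) holds for $\bar\ell$.

Now keep $\bar\ell$ and let the unit $\pi$ vary, with its dimension fixed. Expand $\bar\ell^T\Delta x_k$ in powers of $\alpha_0,\dots,\alpha_{k-1}$. A step of length zero changes nothing. So the coefficient of a monomial depends only on its list of nonzero exponents and, polynomially, on $w_k$ and the weights of the steps involved. The terms of degree less than $N$, for all $k$ together, are therefore described by finitely many rational functions of $\pi$. These are defined at every unit. Collect them, together with $\bar\ell^T\Delta x^a$ at the starting point, in a vector $\Phi(\pi)$.

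The units that satisfy the restrictions in the lemma contain an open set. A linear form that annihilates $\Phi$ on an open set annihilates it at every unit. Hence the value of $\Phi$ at the unit of the first paragraph is a finite combination $\sum_\iota c_\iota\Phi(\pi_\iota)$ of values at restricted units. Take the direct sum of the $\pi_\iota$, with $\ell=(c_\iota\bar\ell)_\iota$. The first estimate in (6) follows at once.

For the second estimate, replace every $\alpha_i$ by $\zeta\alpha_i$, where $\zeta$ is complex and $|\zeta|\le\bar t/t_k$. For small $\bar t$, the iterates stay in a fixed complex neighborhood of the starting point, on which the directions are bounded. The difference between the corrector rates of the two constructions is then a bounded analytic function of $\zeta$ with a zero of order at least $N$ at the origin. By Schwarz's lemma it is $O(t_k^N)$ at $\zeta=1$. □

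A *mirror block* has $S=JXJ$, where $J=\operatorname{diag}(I,-I)$, and both of its directions satisfy $\Delta S=J\Delta XJ$. Uniqueness of the NT scaling gives $JPJ=P^{-1}$. So $V$ is block diagonal and $D_S=JD_XJ$. Let $\operatorname{bd}$ denote the block diagonal part. Equations (1) and (2) become

$$\operatorname{bd}(D_X^a)=-\tfrac12V,\qquad \operatorname{bd}(D_X)=-\theta V+\hat Y,\qquad V\hat Y+\hat YV=\sigma\mu I+wQ^2,\tag{7}$$

where $Q$ is the off-diagonal part of $D_X^a$. An *arrow block* is a mirror block whose second diagonal block has order one. We write it as

$$X=\begin{pmatrix}U&R\\R^T&\chi\end{pmatrix}.$$

**Lemma 4.3.** *In an arrow block there are $v>0$ and a vector $u$, $|u|<1$, with*

$$(U+vI)u=R,\qquad v=\chi-R^Tu .$$

*For a vector $h$ put*

$$\mathcal Q(h)=\begin{pmatrix}uh^T+hu^T&(I+uu^T)h\\h^T(I+uu^T)&2u^Th\end{pmatrix}.$$

*There are vectors $h$ and $q$ and a symmetric matrix $Y$ such that*

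$$\Delta X^a=-\tfrac12X+\mathcal Q(h),\qquad \Delta X=-\theta X+\begin{pmatrix}Y&(Y+\xi I)u\\u^T(Y+\xi I)&\xi+u^T(Y+\xi I)u\end{pmatrix}+\mathcal Q(q).\tag{8}$$

*Here $\xi=(\sigma\mu+w(1-|u|^2)\beta)/(2v)$ and $\beta=|h|^2-(u^Th)^2$. With $E=U-Ru^T$,*

$$EY+YE^T=F:=\sigma\mu I+w(1-|u|^2)hh^T-w\beta uu^T+\xi(Ru^T+uR^T).\tag{9}$$

*The largest feasible predictor step in the block is $1/(\frac12+\varrho)$, where*

$$\varrho^2=(1-|u|^2)\,\bar h^TX^{-1}\bar h/v,\qquad\bar h=(h,u^Th).\tag{10}$$

*Proof.* Let $v$ be the last diagonal entry of $V$, and let $g$ be the last column of $P^{-1}$. From $P^{-1}JP^{-1}=J$ we get $g^TJg=-1$ and $XJg=-vg$. Writing $g=(1-|u|^2)^{-1/2}(u,1)$ gives the equations for $u$ and $v$.

The map $D\mapsto P^{-1}DP^{-1}$ sends the off-diagonal matrices to the matrices $gf^T+fg^T$ with $g^TJf=0$. These are the matrices $\mathcal Q(h)$, with $f=(1-|u|^2)^{1/2}\bar h$. For the predictor, the last column of $Q$ is $Pf$. Its squared norm is $f^TJf=(1-|u|^2)\beta$. So $\xi$ is the last diagonal entry of $\hat Y$, and $\|V^{-1/2}QV^{-1/2}\|=\varrho$. This proves (10).

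The matrix $\tilde Y=P^{-1}\hat YP^{-1}$ satisfies $\tilde YJg=-\xi g$, so it has the form shown in (8). Multiply the last equation of (7) by $P^{-1}J$ on the left and by $P^{-1}$ on the right. This gives

$$XJ\tilde Y+\tilde YJX=\sigma\mu J-w\mathcal Q(h)J\mathcal Q(h).$$

Its upper left block is (9). □

### 4.2 The relay

Fix $\delta\in(0,\frac14]$ and let $n$ be large. From now on constants may depend on $\delta$ and $p$ as well. Put

$$L=n^{\delta/60},\quad B=\frac{\sqrt n}L,\quad M=B^2\Big(\frac L{\sqrt B}\Big)^p,\quad\eta=\frac1M,\quad K=\lfloor ML^{-50}\rfloor,\quad r=2+\Big\lceil\frac{120}\delta\Big\rceil .$$

Then

$$L^{100}\le B\le M\le B^2,\qquad K\eta\le L^{-50},\qquad L^{2-r}\le\eta^2.\tag{11}$$

The *source* consists of $\lfloor n/L\rfloor$ copies of the unit of Lemma 4.2 with $N=r$, and equally many copies with $x$ and $s$ interchanged.

The *relay* has three arrow blocks for each residue class modulo $r$ in $\{0,\dots,K\}$:

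- a *switch* $(U,R,\chi)$, in which $U$ is indexed by the members of the class and one extra symbol $*$;
- two *cells* $(U',R',\chi')$ and $(U'',R'',\chi'')$, in which $U'$ and $U''$ are indexed by the members of the class.

Write $d_l=U'_{ll}$ and $e_l=U''_{ll}$. We impose the relations

$$R_*=B\,\ell^T(x-x^0),\qquad R_0=0,\qquad R_l=\frac{d_{l-1}-d_l}L\ \ (l\ge1),\qquad R'_l=R''_l=\frac{U_{*l}}{\sqrt2},\tag{12}$$

and we impose their linear parts on both directions. Initially $U,U',U''$ are diagonal, and

$$U_{**}=\chi'=\chi''=B,\quad U_{ll}=L^5,\quad\chi=3rL^4,\quad d_0=L^5,\quad d_l=2\ \ (l\ge1),\quad e_l=4 .$$

An arrow block has $\Delta X\bullet\Delta S=\|\Delta U\|_F^2+(\Delta\chi)^2-2|\Delta R|^2$. In the sum over the relay, the terms in $\Delta U_{*l}$ cancel exactly against those in $\Delta R'_l$ and $\Delta R''_l$. So the sum is nonnegative when $\Delta R_*=0$.

It follows that the square system (7), (12) determines the directions uniquely. Indeed, a solution of the homogeneous system has $\operatorname{bd}(D_X)=0$ in every block. The sum then equals $-\sum\|D_X\|_F^2$, so the solution is zero.

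At each iterate let $\alpha_a$ be the largest predictor step that is feasible for the relay, and set $w=\alpha_a^p$. The directions and $\alpha_a$ depend continuously on the iterate and on $\mu$. Only the steps remain to be chosen.

A sequence of steps is *admissible* if it is an initial part of a sequence of *epochs* $j=1,\dots,K-r$ of the following form. Epoch $j$ begins with finitely many *short steps*, each of which ends with $d_j\le4$. It finishes with one *closing step*, which makes $d_j=d_{j-1}$.

**Lemma 4.4.** *For large $n$ the following statements hold, uniformly over admissible sequences.*

(a) *Every relay block has $X\succeq I$ and $\|X\|_F^2=O(B^2+KL^{10})$. Moreover $\alpha_a\asymp L/\sqrt B$. An epoch takes time $O(L^7\eta)$, and the total time is at most $L^{-40}$.*

(b) *At each iterate of epoch $j$ we have $1.9\le d_j\le 4$ and $e_j\ge3.9$, and there is a positive $\varphi\asymp M/L^2$ with*

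$$\Delta d_j=\varphi/d_j+O(1),\qquad\Delta e_j=\varphi/e_j+O(e_j).$$

*A closing step from this iterate exists, has length $O(L^7\eta)$, and gives $d_j=(1+o(1))L^5$.*

(c) *Before epoch $j$, the total variation of $d_j$ and $e_j$ is $O(L^{-5})$. After epoch $j$, their corrector rates are $O(L^5)$.*

(d) *Every diagonal entry $z$ of the relay has $\Delta z^a=O(z)$. The quantity $\max_kz_k^2+\sum_k(\alpha_k\Delta z_k)^2$ is $O(L^{10})$ for $z=U_{ll},d_l,e_l$. It is $O(B^2)$ for the $4r$ other diagonal entries.*

(e) *In each direction, the sum of the squares of the off-diagonal entries of all the $\Delta U,\Delta U',\Delta U''$, excluding row and column $*$, is at most $\eta$.*

The proof is in the Appendix.

### 4.3 Forcing the step sizes

For each epoch $j$ we add two gauges. The *brake* is the gauge of $z_j=(d_j-c_je_j)/10$, with initial slack $1/L$. The *stopper* is the gauge of $z'_j=d_j/10$. Gauges affect the source and the relay only through the choice of the steps.

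**Lemma 4.5.** *One can choose numbers $c_j\in[\frac32,3]$, initial stopper slacks of size $O(L^{10})$, and an admissible sequence of $K-r$ epochs with the following properties. Every epoch has at least $M/L^3$ steps. All slacks are nonnegative along all steps. At each iterate, any longer step would make some slack negative.*

*Proof.* Suppose that the epochs before $j$ are fixed, and write $d,e,z$ for $d_j,e_j,z_j$. By Lemma 4.4(c), epoch $j$ starts with $d=2+o(1)$ and $e=4+o(1)$. Let $\bar c$ be the value of $e/d$ at that point, and consider a trial value $c\in[\frac32,\bar c]$ for $c_j$. By (5) and Lemma 4.4(a), (c), (d), the slack of the brake has been $(1+o(1))/L$ so far. It depends continuously on $c$.

*The trial steps.* Put $\psi=e-cd$. Lemma 4.4(b) gives

$$\Delta z=\frac{\varphi\psi}{10de}+O(e).\tag{13}$$

Let $\alpha^b$ be the positive root of (5) for the brake, with $\alpha^b=\infty$ if $\Delta z=0$. Let $\alpha^e$ be the length of the closing step. As long as $\psi>0$, take the step $\min\{\alpha^b,\alpha^e\}$.

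While $d$ and $e$ are bounded and $\psi>0$, a step changes them to $d+\alpha\varphi/d+O(\alpha)$ and $e+\alpha\varphi/e+O(\alpha)$. Here $\alpha\varphi=O(L^5)$ and $e>d$, so $e^2-d^2$ increases by at most $O(\alpha L^5)$. By induction, $e^2-d^2\le13$ at every trial iterate. Whenever $\psi\ge0$, this gives $\frac54d^2\le13$, and hence $d<4$ and $e<6$.

Consequently the trial steps that end with $\psi\ge0$ are admissible short steps, and they end with zero slack. A closing step ends with $\psi<0$. The coefficient of $\alpha$ in (5) is at least $\gamma/2$. So $\alpha^b\ge\gamma/(2(\Delta z)^2)$, and $\alpha^b$ is continuous as a map into $(0,\infty]$. In particular, $\psi\le0$ is reached after a finite number $k(c)$ of steps.

*The value $c=\frac32$.* While $d\le2.2$ we have $\psi\ge0.6$, and so $\Delta z\asymp\Delta d\asymp M/L^2$. By (5), the first step increases $d$ by $O(L^{-1/2})$. Every later step starts with zero slack and increases $d$ by $O(L^2/M)$. Hence $k(\frac32)\ge M/L^3+1$.

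*Releasing the brake.* Let $\mathcal C$ be the set of $c$ for which the trial ends with $\psi=0$. It contains $\bar c$, for which no step is taken. If $c\notin\mathcal C$, continuity shows that nearby values are also outside $\mathcal C$ and have the same $k(c)$. So $\mathcal C$ has a least element, which we take as $c_j$, and $k(c)$ is constant on $[\frac32,c_j)$.

At the last trial iterate for $c_j$, (13) gives $\Delta z=O(1)$. Therefore $\alpha^b>\alpha^e$ there. For $c$ near $c_j$, the trial either stops at the corresponding iterate, or takes one closing step and then stops. Hence $k(c_j)\ge k(\frac32)-1\ge M/L^3$.

Let epoch $j$ consist of these $k(c_j)$ steps, followed by the closing step. The brake limits each short step and permits the closing step. After the epoch, the brake and the stopper both have rates $O(L^5)$, and all steps are at most $L^{-40}$. By (5) their slacks remain nonnegative.

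*The stopper.* Prescribe zero slack after the closing step, and solve (5) backwards. Just before the closing step the slack is of order $L^{10}$. At all earlier iterates it is of the same order, because $z'_j$ has bounded total variation and bounded predictor rate until then. So the stopper limits the closing step and permits all earlier steps.

Finally, (5) is concave in $\alpha$, so the slacks are nonnegative along whole steps. □

Since $M\ge n^{1-p/4}L^{-2}$, the sequence has more than $M^2L^{-54}\ge n^{2-p/2}L^{-58}$ steps. We keep only the first $T=\lceil n^{2-p/2-\delta}\rceil$ of them.

### 4.4 Completion to an SDO problem

**Lemma 4.6.** *Further blocks can be added so that the direct sum has order $n$, satisfies $X^0\bullet S^0=n$, and has $\Delta X\bullet\Delta\tilde S=0$ for every pair of its $2T$ directions. The added blocks satisfy $\lambda_{\min}(XS)\ge\gamma\mu$ along all steps, and they allow predictor steps of length $\frac12$.*

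*Proof.* Let $\Gamma$ be the $2T\times2T$ matrix of the products $\Delta X\bullet\Delta\tilde S$ for the blocks built so far. It is symmetric; for the source, this is the purpose of the interchanged copies. Its quadratic form is the sum of four parts:

1. $\lfloor n/L\rfloor\,\Delta x^T(G+G^T)\Delta x-2rB^2(\ell^T\Delta x)^2$;
2. $\sum_l\big((\Delta d_l)^2+(\Delta e_l)^2\big)-2L^{-2}\sum_{l\ge1}(\Delta d_{l-1}-\Delta d_l)^2-2\sum_j\big((\Delta z_j)^2+(\Delta z'_j)^2\big)$;
3. the squares of the rates of the other diagonal entries of the relay;
4. the squares of the entries listed in Lemma 4.4(e).

*The first three parts.* Part 1 is positive definite in $\Delta x$, because $B^2=n/L^2$. In part 2 use the identity $-(a-b)^2=(a+b)^2-2a^2-2b^2$. Apart from the resulting squares, this leaves a positive definite form in $(\Delta d_l,\Delta e_l)$ for each $l$.

So parts 1–3 equal $\sum2(\Delta z)^2$ for $O(K)$ linear functions $z$. Of these, $O(1)$ are functions of $x$ with coefficients $O(\sqrt{n/L})$. Each of the others is a bounded combination of at most two diagonal entries. Add the gauge of each $z$, with initial slack

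$$\rho_0=1+4\sum_k(\alpha_k\Delta z_k)^2+\max_k(\Delta z_k^a)^2.\tag{14}$$

By (5) its slack stays above $\rho_0/2$, so it allows the predictor step $\frac12$. These gauges cancel parts 1–3. By Lemma 4.4(d), their initial slacks add up to $O(KL^{10}+n/L)=o(n)$.

*The fourth part.* This is a positive semidefinite matrix $\Gamma_0$ whose diagonal entries are at most $\eta$. Its rank may exceed $n$, so we cancel it with one dense block.

Put $\nu=\lceil\sqrt{2T}\rceil=o(n)$. Let $\mathcal Z$ be the set of $2T\times2T$ matrices whose columns have norm at most $1/L$. For $Z\in\mathcal Z$ take a mirror block with two diagonal blocks of order $\nu$ and with $X^0=I$. Prescribe the upper right parts of its $2T$ directions to be the columns of $Z$, padded with zeros and arranged as $\nu\times\nu$ matrices.

For $Z=0$ the iterates are $\lambda_kI$ with $\lambda_k=1+o(1)$. For general $Z$ put $\phi=\|X^k-\lambda_kI\|_F$, and suppose that $\phi$ is small. Near the identity, products, inverses and square roots are Lipschitz in the Frobenius norm, with constants independent of $\nu$. So in that norm $P=I+O(\phi)$ and $V=\lambda_kI+O(\phi)$. Equations (7) then determine the directions continuously. They give, in turn,

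$$Q=O(1/L),\qquad\operatorname{bd}(\Delta X^a)=-\tfrac12\lambda_kI+O(\phi),\qquad\operatorname{bd}(\Delta X)=\Delta\lambda_kI+O(\phi+L^{-2}).$$

Thus one step increases $\phi$ by $O(\alpha_k(\phi+1/L))$, and $\phi=O(L^{-41})$ throughout.

The block contributes to $\Gamma$ the form $(\operatorname{Tr}\Delta X)^2/(2\nu)$ and the matrix $\Gamma_1(Z)-2Z^TZ$. Here $\Gamma_1(Z)$ is the Gram matrix of the traceless parts of the matrices $\operatorname{bd}(\Delta X)$. Its diagonal entries are $O(L^{-4})$. The squared column norms of a symmetric square root are the diagonal entries of its square. Therefore the continuous map

$$Z\mapsto\Big(\tfrac12\big(\Gamma_0+\Gamma_1(Z)\big)\Big)^{1/2}$$

sends the compact convex set $\mathcal Z$ into itself. By Brouwer's theorem it has a fixed point, at which $2Z^TZ=\Gamma_0+\Gamma_1(Z)$. Use this $Z$. Cancel the trace term by the gauge of $\operatorname{Tr}X/(2\sqrt\nu)$ with initial slack (14), which is $O(\nu)$. Now $\Gamma=0$.

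*Padding.* So far the total order and the value of $X^0\bullet S^0$ are both $o(n)$. Fill up to order $n$ with scalar blocks that have $s\equiv1$, $\ \Delta x^a=-x$ and $\Delta x=\sigma\mu-x$. They do not change $\Gamma$. Choose their common initial value $x^0=1+o(1)$ so that $X^0\bullet S^0=n$. □

**Theorem 4.7.** *Fix $\gamma\in(0,\frac12)$, $p\in[0,2]$ and $\delta\in(0,\frac14]$. For every sufficiently large $n$ there are an SDO problem of order $n$, with real data, and a point $(X^0,S^0)\in\mathcal N_\infty^-(\gamma)$ from which Algorithm 1 with NT scaling generates iterates with*

$$X^k\bullet S^k\ge(1-n^{-\delta/2})\,X^0\bullet S^0\qquad\text{for all }k\le n^{2-p/2-\delta}.$$

*Proof.* Take the direct sum of Lemma 4.6, and let $\mathcal L$ be the span of its primal directions. Choose a basis $A_1,\dots,A_m$ of $\mathcal L^\perp$, and put $b_i=A_i\bullet X^0$ and $C=S^0$. All dual directions lie in $\mathcal L^\perp$, so all iterates are strictly feasible. By (3) and induction, $\mu_k=X^k\bullet S^k/n$. The NT scaling of a direct sum is the direct sum of the scalings. So the constructed directions solve (1) and (2) for this problem.

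The source and the blocks of Lemma 4.6 allow predictor steps bounded below by a constant. By Lemmas 4.1 and 4.4(d), the brakes and stoppers allow predictor steps of order $L^{-5}$. The relay allows only $\alpha_a=O(L^{-49})$. So the value $\alpha_a$ used in the construction is the one that the algorithm computes. It is less than $0.1$, and the algorithm therefore uses $\sigma=\gamma/(1-\gamma)$ and $w=w_k$.

All steps stay in $\mathcal N_\infty^-(\gamma)$. In the source $xs\ge1-o(1)$, and in the relay $X,S\succeq I$. The other blocks are covered by Lemmas 4.5 and 4.6. By Lemma 4.5 every longer step leaves the neighborhood, so $\alpha_c=\alpha_k$.

Thus the algorithm reproduces the $T$ constructed steps. Finally, $\mu_T\ge1-t_T\ge1-L^{-40}\ge1-n^{-\delta/2}$. □

**Corollary 4.8.** *For fixed $\gamma$ and $p$, the worst-case number of iterations that Algorithm 1 with NT scaling needs to halve the gap, over problems of order $n$ and starting points in $\mathcal N_\infty^-(\gamma)$, is $n^{2-p/2-o(1)}$. In particular, Theorem 4.6 of [4] is false for every $\gamma\in(0,\frac12)$.*

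*Proof.* Combine Theorems 3.3 and 4.7. For the last statement take $p=1$ and $\epsilon=\frac12X^0\bullet S^0$. □

## 5 Modified versions of Algorithm 1

By Theorem 3.3, the weight $\alpha_a^2$ restores the bound $O(n\log(X^0\bullet S^0/\epsilon))$ for the NT direction. By Theorem 4.7, no exponent $p<2$ does so. A second remedy keeps the weight $\alpha_a$ and changes the scaling.

**Lemma 5.1.** *With HKM scaling, $p=1$ and $n\ge2$, a safeguard step satisfies $1/\alpha_c=O(n\log n)$.*

*Proof.* Let $\mu_g=1$. After scaling and an orthogonal change of basis, the iterate is $(\Lambda,I)$, where $\Lambda\succeq\gamma I$ is diagonal with trace $n$. Let $A$ and $E$ be the scaled dual predictor and corrector. The scaled primal directions are $-\Lambda-\Lambda\circ A$ and $\Phi-\Lambda\circ E$, where

$$\Phi=\sigma I-\Lambda+w(\Lambda+\Lambda\circ A)\circ A .$$

Write $\|D\|_\Lambda=\|\Lambda^{1/2}D\|_F$. Orthogonality gives $\|A\|_\Lambda^2=-\Lambda\bullet A$, so $\|A\|_\Lambda\le\sqrt n$. It also gives $\|E\|_\Lambda^2=\Phi\bullet E$.

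Put $c=1/\alpha_a=1/w$. Feasibility of the predictor step gives $A\succeq-cI$ and $N:=\Lambda\circ(cI-A)\succeq0$. Testing $N$ on the eigenvectors of $A$ shows that $\|A\|\le c$. Hence $\operatorname{Tr}(NA^2)\le2cn$.

Split the indices into $\tau=O(\log n)$ classes, within each of which the entries of $\Lambda$ differ by a factor of at most two. A positive semidefinite matrix is at most $\tau$ times its block diagonal part. Each diagonal block of $N$ is at most $4c$ times the corresponding block of $\Lambda$. So $N\preceq4\tau c\Lambda$, and

$$|(N\circ A)\bullet E|\le\big(\operatorname{Tr}(NA^2)\operatorname{Tr}(NE^2)\big)^{1/2}\le c\sqrt{8\tau n}\,\|E\|_\Lambda .$$

Now $\Lambda+\Lambda\circ A=(1+c)\Lambda-N$, and the other terms of $\Phi\bullet E$ are $O(\sqrt n\,\|E\|_\Lambda)$. Therefore $\|E\|_\Lambda^2=O(\tau n)$, and also $\|E\|^2=O(\tau n)$.

Put $\Lambda_0=\Lambda-\gamma I\succeq0$ and $F=E-w(A+\frac12A^2)$. Then $\|F\|_\Lambda^2=O(\tau n)$. We have

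$$(\Lambda+\Lambda\circ A)\circ A=\gamma(A+A^2)+\Lambda_0\circ(A+\tfrac12A^2)+\tfrac12A\Lambda_0A,$$

and $A+A^2\succeq-\frac14I$. So the scaled primal iterate satisfies

$$\hat X(\alpha)\succeq\big(\gamma\mu_g(\alpha)+\tfrac34\alpha\gamma\big)I-\alpha\gamma E+(1-\alpha)\Lambda_0-\alpha\Lambda_0\circ F .$$

Let $\alpha\le\frac12$ and $\beta=\alpha/(2-2\alpha)$. The last two terms equal

$$(1-\alpha)\big[(I-\beta F)\Lambda_0(I-\beta F)-\beta^2F\Lambda_0F\big]\succeq-\alpha^2\|F\|_\Lambda^2I .$$

If also $\alpha\|E\|\le\frac12$, then $\gamma\mu_g(\alpha)(I+\alpha E)^{-1}=\gamma\mu_g(\alpha)I-\alpha\gamma E+O(\alpha^2\tau n)$. Hence

$$\hat X(\alpha)-\gamma\mu_g(\alpha)(I+\alpha E)^{-1}\succeq\big(\tfrac34\alpha\gamma-O(\alpha^2\tau n)\big)I .$$

The right side is positive semidefinite for all $\alpha$ up to a constant times $1/(\tau n)$. These steps therefore stay in $\mathcal N_\infty^-(\gamma)$. □

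**Theorem 5.2.** *With HKM scaling, $p=1$ and $n\ge2$, Algorithm 1 stops after $O\big(n\log n\,\log\frac{X^0\bullet S^0}\epsilon\big)$ iterations.*

*Proof.* Repeat the proof of Theorem 3.3, with Lemma 5.1 in place of Lemma 3.2. □

## 6 Conclusion

For the damped Mehrotra-type algorithm of [4], the worst-case number of iterations per halving of the gap has exponent $3/2$, whereas for LO it is $O(n)$. The cause is visible in Lemma 3.1: under NT scaling, feasibility of the predictor step controls the second order term less well for matrices than for vectors. Squaring the damping factor removes the loss, and HKM scaling removes it up to a logarithm.

The lower bound concerns one halving of the gap from a prescribed point of the neighborhood. We have not shown that it holds from a point on the central path, or that it persists over many successive halvings. Whether the factor $n^{o(1)}$ in Corollary 4.8 and the logarithm in Theorem 5.2 can be removed also remains open.

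## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM Journal on Applied Algebra and Geometry **2** (2018), 140–178.

[2] C. Cartis, *Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming*, Applied Numerical Mathematics **59** (2009), 1110–1119.

[3] E. de Klerk, *Aspects of Semidefinite Programming*, Kluwer Academic Publishers, Dordrecht, 2002.

[4] M.H. Koulaei and T. Terlaky, *On the extension of a Mehrotra-type algorithm for semidefinite optimization*, preprint, McMaster University, March 10, 2007.

[5] Y. Li and T. Terlaky, *A new class of large neighborhood path-following interior point algorithms for semidefinite optimization with $O(\sqrt n\log(\mathrm{Tr}(X^0S^0)/\epsilon))$ iteration complexity*, SIAM Journal on Optimization **20** (2010), 2853–2875.

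[6] C. Liu, H. Liu, and X. Liu, *Polynomial convergence of second-order Mehrotra-type predictor-corrector algorithms over symmetric cones*, Journal of Optimization Theory and Applications **154** (2012), 949–965.

[7] S. Mehrotra, *On the implementation of a primal-dual interior point method*, SIAM Journal on Optimization **2** (1992), 575–601.

[8] R.D.C. Monteiro and Y. Zhang, *A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming*, Mathematical Programming **81** (1998), 281–299.

[9] Y.E. Nesterov and M.J. Todd, *Self-scaled barriers and interior-point methods for convex programming*, Mathematics of Operations Research **22** (1997), 1–42.

[10] M. Pirhaji, M. Zangiabadi, and H. Mansouri, *A Mehrotra predictor-corrector interior-point algorithm for semidefinite optimization*, Turkish Journal of Mathematics **41** (2017), 168–185.

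[11] M. Salahi, J. Peng, and T. Terlaky, *On Mehrotra-type predictor-corrector algorithms*, SIAM Journal on Optimization **18** (2007), 1377–1397.

[12] M.J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Annals of Operations Research **62** (1996), 233–252.

[13] M. Yamashita and Y. Yang, *A one-factorization predictor-corrector long-step arc-search method and a curvature-amplified variant for semidefinite programming with a homogeneous self-dual embedding*, arXiv:2609.34275, 2026.

## A Appendix: proof of Lemma 4.4

We use (11) throughout. In epoch $j$ call the indices $j,\dots,j+r-1$ *active*, and the other numerical indices *idle*. Each relay block has exactly one active index, denoted by $a$. In Steps 1–5 the letters $i$ and $l$ denote distinct idle indices, unless stated otherwise. The two cells of a class obey the same estimates, with $e$ in place of $d$, so we treat only the first.

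Let $d_\infty$ be the scalar sequence that starts at $2$ and has rate $-\theta d_\infty+\sigma\mu/(2d_\infty)$. We prove by induction over the steps that every iterate of epoch $j$ has the following properties, for all numerical indices.

- **(H1)** The ratios $U_{**}/B$, $\chi'/B$, $\chi''/B$, $U_{ll}/L^5$ and $d_0/L^5$ are within $1/L$ of $1$. Also $rL^4\le\chi\le5rL^4$, $\ 1.9\le d_l\le2L^5$, $\ 3.9\le e_l\le2L^5$ and $d_j\le4$.
- **(H2)** $|U_{*l}|\le\eta$. For $i\ne l$, $\ |U_{il}|\le\eta^2$ and $|U'_{il}|,|U''_{il}|\le L^{18}\eta^2$.
- **(H3)** $|d_{l-1}-d_l|\le\eta^2$ for $1\le l<j$, and $|d_l-d_\infty|\le L^{j-l}+\eta^2$ for $l>j$.
- **(H4)** The elapsed time is at most $L^{-40}$, and every earlier step is at most $L^8\eta$.

These properties hold initially. Steps 1–5 estimate the directions at an iterate where they hold. Step 6 closes the induction.

**Step 1: the vectors $u$.** By (H4) and Lemma 4.2,

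$$|R_*|,\ |\Delta R_*|\le L^{-30}B\eta,\qquad\Omega:=\Delta R_*^a+\tfrac12R_*=(1+o(1))B .$$

By (H1) and (H3), $|R_a|\le2L^4$. Also $|R_l|\le\eta^2$ for idle $l$ and for $l=j+r-1$. After scaling to unit diagonal, every relay block has off-diagonal row sums $o(1)$. So $X$ lies between $(1\pm o(1))\operatorname{diag}X$. In particular $X\succeq I$ and $\|X\|_F^2=O(B^2+KL^{10})$.

In a switch, the equation $(U+vI)u=R$ gives $|u|=O(1/L)$, and hence $v=(1+o(1))\chi$. Let $\bar u=\max_l|u_l|$. The rows $*$ and $l$ of the same equation give

$$B|u_*|=O(|R_*|+\eta+K\eta\bar u),\qquad L^5\bar u=O(\eta^2+\eta|u_*|+K\eta^2\bar u).$$

Together with row $a$, these imply

$$u_*=O(L^{-30}\eta),\qquad u_l=O(\eta^2/L^5),\qquad u_a=(1+o(1))R_a/L^5+O(\eta^2/L^5).\tag{15}$$

In particular $u_j=(1+o(1))/L$. In a cell $v'=(1+o(1))B$, and diagonal dominance shows that every entry of $u'$ is $O(\eta/B)$.

**Step 2: the predictor.** All relations in (12), except the one for $R_*$, are homogeneous. So (8) gives $h_*+u_*u^Th=\Omega$ and, for every numerical index $b$,

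$$h_b+u_bu^Th=\tfrac2L\big(u'_{b-1}h'_{b-1}-u'_bh'_b\big),\qquad h'_b+u'_b\,u'^Th'=\frac{u_*h_b+h_*u_b}{\sqrt2}.\tag{16}$$

The first right side is zero for $b=0$.

The matrices $(I+uu^T)^{-1}$ are contractions. Taking norms over all blocks gives $|h|=O(B)+O(\eta/B)|h'|$ and $|h'|=O(|h|)$. So both norms are $O(B)$, and the first right side in (16) is $O(\eta)$. By (15) we get $u^Th=O(L^{-30}B\eta)$, and then

$$h_*=\Omega+O(B\eta^2),\qquad h_a=O(L^{-30}B\eta),\qquad h_l=O(\eta).$$

The second equation of (16) now gives $u'^Th'=O(\eta)$ and, for every $b$,

$$h'_b=\Omega u_b/\sqrt2+O(B\eta^2).$$

By (10), $\varrho^2=O(B/L^4)$ in the switches and $\varrho^2=O(B/L^2)$ in the cells. In the cell that contains $d_j$ we have $\varrho^2\asymp B/L^2$. Therefore

$$\alpha_a\asymp L/\sqrt B,\qquad\kappa:=w\Omega^2\asymp M .$$

By (8), each diagonal entry $z$ has $\Delta z^a=O(z)$. In all blocks the predictor entries in position $(a,l)$ are $O(\eta)$, and those in position $(i,l)$ are $O(L^{18}\eta^2)$.

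**Step 3: the matrix $Y$ in a switch.** We use the following observation about (9). Suppose that positive symmetric weights $\omega_{bc}$ satisfy $F_{bc}=O((E_{bb}+E_{cc})\omega_{bc})$ and

$$\Sigma_{bc}:=\sum_{g\ne b}|E_{bg}|\omega_{gc}+\sum_{g\ne c}|E_{cg}|\omega_{gb}=o\big((E_{bb}+E_{cc})\omega_{bc}\big).$$

Then $Y_{bc}=O(\omega_{bc})$. To see this, consider the entry at which $|Y_{bc}|/\omega_{bc}$ is largest.

In a switch, $w\beta=(1+o(1))\kappa$ and $\xi=(1+o(1))\kappa/(2\chi)\asymp M/L^4$. We have $E_{*a}=O(L^{-30}B\eta)$. The other off-diagonal entries of $E$ in row or column $*$ are $O(\eta)$, and the remaining off-diagonal entries are $O(\eta^2)$. Substituting Steps 1 and 2 gives the following table, up to constant factors.

| $(b,c)$ | $E_{bb}+E_{cc}$ | bound on $F_{bc}$ | $\omega_{bc}$ | bound on $\Sigma_{bc}$ |
|---|---|---|---|---|
| $(*,*)$ | $B$ | $M$ | $M/B$ | $1$ |
| $(a,a)$ | $L^5$ | $M/L$ | $M/L^6$ | $1$ |
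| $(l,l)$ | $L^5$ | $1$ | $1$ | $1$ |
| $(*,a)$ | $B$ | $L^{-30}B$ | $L^{-30}$ | $L^{-36}B$ |
| $(*,l)$ | $B$ | $B\eta$ | $L\eta$ | $B\eta$ |
| $(a,l)$ | $L^5$ | $\eta/L^5$ | $\eta/L^{10}$ | $\eta/L^6$ |
| $(i,l)$ | $L^5$ | $\eta^2$ | $\eta^2$ | $L\eta^2$ |

Thus $Y_{bc}=O(\omega_{bc})$.

**Step 4: the matrix $Y'$ in a cell.** Here $\xi'=O(M/B)$, and $E'=U'+O(\eta^2/B)$ entrywise. By Step 2,

$$F'_{bb}=\sigma\mu+\tfrac12\kappa u_b^2+O(\eta|u_b|+\eta^2),\qquad F'_{al}=O(\eta),\qquad F'_{il}=O(\eta^2).$$

The observation of Step 3 applies with $\omega_{aa}=M$, $\ \omega_{ll}=1$, $\ \omega_{al}=L^{19}\eta$ and $\omega_{il}=L^{19}\eta^2$. In any entry of (9), the products of two off-diagonal entries then add up to $O(KL^{37}\eta^3)=O(\eta^2)$. Hence, for $b\ne c$,

$$Y'_{bb}=\frac{\sigma\mu+\frac12\kappa u_b^2}{2d_b}+O(\eta|u_b|+\eta^2),\qquad|Y'_{bc}|\le|U'_{bc}|\big(|Y'_{bb}|+|Y'_{cc}|\big)+O(\eta_{bc}).\tag{17}$$

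Here $\eta_{bc}=\eta$ if $a\in\{b,c\}$, and $\eta_{bc}=\eta^2$ otherwise.

**Step 5: the corrector.** By (8), in each block

$$q=f-\frac{u^Tf}{1+|u|^2}\,u,\qquad f=\Delta R+\theta R-(Y+\xi I)u .$$

Let $\zeta\ge1$ be the least number such that $|\Delta U_{*a}|\le\zeta$ and $|\Delta U_{*l}|\le\zeta L\eta$ in all switches. In a cell we obtain $q'_a=O(\zeta)$ and $q'_l=O(\zeta L\eta)$. Hence, for every $b$,

$$\Delta d_b=-\theta d_b+\frac{\sigma\mu}{2d_b}+\frac{\kappa u_b^2}{4d_b}+\varepsilon_b,\qquad\varepsilon_a=O(\eta|u_a|+\zeta\eta/B),\quad\varepsilon_l=O(\zeta\eta^2).\tag{18}$$

It follows that $\Delta R_a=O(M/L^3+\zeta)$. If $l\ge1$ is idle, then $|R_{l-1}|,|R_l|\le\eta^2$, so (15) and (18) give $\Delta R_l=O(\zeta\eta/B)$. In a switch we therefore have $u^Tf=O(M/L^4+\zeta)$ and

$$q_a=O(M/L^3+\zeta),\qquad q_*=O(L^{-30}+\zeta\eta),\qquad q_l=O(\eta/L^9+\zeta\eta/B).$$

Substitution in (8) gives $\Delta U_{*a}=O(L^{-30}+\zeta\eta)$ and $\Delta U_{*l}=O(L\eta+\zeta\eta^2)$. Thus $\zeta=O(1)+o(\zeta)$, that is, $\zeta=O(1)$. Equation (8) now yields

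$$\Delta U_{*a}=O(L^{-30}),\quad\Delta U_{*l}=O(L\eta),\quad\Delta U_{al}=O(\eta/L^8),\quad\Delta U_{il}=O(\eta^2),\tag{19}$$

$$\Delta U_{**},\ \Delta\chi'=O(B),\qquad\Delta U_{aa}=O(M/L^4),\qquad\Delta U_{ll}=O(L^5),\tag{20}$$

$$|\Delta U'_{bc}|\le\big(1+|Y'_{bb}|+|Y'_{cc}|\big)|U'_{bc}|+O(\eta_{bc})\qquad(b\ne c),\tag{21}$$

$$\Delta\chi=\frac\kappa{2\chi}+2u_a\Delta R_a+o(M/L^4).\tag{22}$$

In both directions, the entries in position $(a,l)$ are $O(L^{19}\eta)$ and those in position $(i,l)$ are $O(L^{19}\eta^2)$. Their squares add up to $O(KL^{38}\eta^2)=o(\eta)$. This proves part (e).

**Step 6: summation over the steps.** Assume (H1)–(H4) up to the current iterate. We verify them at the next iterate.

*Time.* Put $\varphi=\kappa u_j^2/4\asymp M/L^2$. Then (18) gives the rates in part (b), and $\Delta d_{j-1}=O(L^5)$. So the short steps of an epoch take time $O(L^2\eta)$. The closing step exists and satisfies

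$$\alpha\kappa=(4+o(1))\,d_jL^7.\tag{23}$$

An epoch therefore takes time $O(L^7\eta)$, and all epochs together take time $O(L^{-43})$. This gives (H4). Each index is active during at most $r$ epochs, hence for time $O(L^7\eta)$.

*The entries $d_b$ and $e_b$.* Let $b=j+i$ with $1\le i<r$. By (H3) and (15), $u_b=O(L^{-5-i}+\eta^2)$ during epoch $j$. Since $\eta|u_b|\le Mu_b^2+\eta^3$, the last two terms of (18) contribute $O(L^{-3-2i})+o(\eta^2)$ during that epoch. Over all the steps at which $b$ is idle, they contribute $O(L^{-40}\eta^2)$.

The first two terms of (18) are a Lipschitz function of $d_b\ge1$, and the total time is $o(1)$. Comparison with $d_\infty$ therefore gives the second half of (H3). It also shows that $d_b$ and $e_b$ have total variation $O(L^{-5})$ before epoch $b$. In particular, the next epoch starts with $d_{j+1}=2+o(1)$.

After epoch $b$, the entries $d_{b-1}$ and $d_b$ start equal and both indices are idle. The same comparison gives the first half of (H3), and (18) gives the rest of part (c).

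During epoch $b$ we have $\Delta e_b\le1.1\,\Delta d_b$. Also, (18) shows that $d_b$ and $e_b$ lose only a fraction $o(1)$ of their values in total, and that they gain only such a fraction while $b$ is idle. This gives the bounds on $d_b$, $e_b$ and $d_0$ in (H1).

*The matrices $U$ and the corners of the cells.* By (19),

$$|U_{*b}|=O(L^{-23}\eta+L^{-39}\eta),\qquad|U_{bc}|=O(\eta^2/L+L^{-40}\eta^2)\quad(b\ne c).$$

By (20), $U_{bb}$ has total variation $O(L^3)$, while $U_{**}$, $\chi'$ and $\chi''$ have total variation $O(L^{-40}B)$. These bounds are stronger than those required in (H1) and (H2).

*The off-diagonal entries of the cells.* By (17) and the preceding estimates, the sum of $\alpha|Y'_{bb}|$ over all steps except the closing step of epoch $b$ is $O(1)$. At that closing step, $\alpha|Y'_{bb}|=O(L^5)$. So the product of the growth factors in (21) is $O(L^{10})$. The terms $O(\alpha\eta_{bc})$ add up to $O(L^7\eta^2)$. Hence $|U'_{bc}|=O(L^{17}\eta^2)$, which completes (H2).

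*The corners of the switches.* Let $\iota=1$ if the switch contains the index $j$, and $\iota=0$ otherwise. By (15), (18) and (22),

$$\Delta\chi=\frac\kappa2\Big(\frac1\chi-\frac\iota{L^4d_j}+o(L^{-4})\Big).$$

By (23), $\chi$ has total variation $O(L^3)$ in one epoch. Its net change in that epoch is

$$2L^3\big(d_jL^4/\chi-\iota+o(1)\big),$$

where $d_j\in[1.9,4]$ is the value before the closing step.

Among $r$ consecutive epochs exactly one has $\iota=1$. So the net change over $r$ epochs is positive if they start with $\chi\le1.5rL^4$, and negative if they start with $\chi\ge4.5rL^4$. Since $\chi$ starts at $3rL^4$ and moves by $O(L^3)$ within $r$ epochs, it stays in $[rL^4,5rL^4]$. This completes (H1) and the induction.

Parts (a), (b), (c) and (e) have been obtained along the way, and Step 2 gave the predictor bound in (d). The entries $U_{bb}$, $d_b$ and $e_b$ have size and total variation $O(L^5)$. The entries $U_{**}$, $\chi'$ and $\chi''$ have size and total variation $O(B)$. For $\chi$, the quantity in (d) is $O(L^8+KL^6)=O(B^2)$. This proves (d). □
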